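# Pseudo-Labels That Compute: Universality of the Multi-Class 1-Laplacian Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph energies are attractive for pseudo-labelling because their minimisation is expected to be easier to understand than a deep network. The CREPE model of Aviles-Rivero et al. evolves one function per class by a 1-Laplacian scheme, and couples the classes through a zero-sum constraint. In this work, we ask which dynamics this scheme can produce, and we show that it is universal from three classes on. Firstly, we prove that the scheme with $L$ classes reproduces, with controlled error, every projected affine iteration on a rational polytope whose feedback matrix has rank at most $L-1$. Secondly, we construct one graph on which the scheme is Turing complete for all non-summable sequences of time steps simultaneously, so that its convergence is undecidable. Thirdly, we show that the scheme approximates any continuous dynamical system on a cube, from an open set of initial points and stably under perturbation. The results hold on unweighted 20-nearest-neighbour graphs in which 99% of the nodes form well-separated classes, with or without label priors.

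**Index Terms.** Semi-Supervised Learning, Graph 1-Laplacian, Pseudo-Labelling, Sum of Ratios, Universality, Undecidability

## 1 Introduction

Semi-supervised classifiers often train on pseudo-labels inferred from a few annotated samples. Hybrid methods obtain these labels by minimising an energy on a graph, partly because an explicit minimisation scheme can be analysed.

The CREPE model [1] follows this approach with the normalised graph 1-Laplacian. Each class has its own function and its own Rayleigh quotient, and the functions sum to zero at every unlabelled node. In the binary case, the quotient decreases along the iterations. In the multi-class case, [1] proves that a *weighted* sum of the changes in the quotients is non-positive, with weights that move with the iterates.

This raises a question that goes beyond convergence: *how much does this structure restrict the evolution of the pseudo-labels?* One might expect strong restrictions. The graph is undirected, each step solves a strongly convex problem, and the only global feedback consists of a few scalars. We show that, with three classes, these features leave room for arbitrary dynamics and arbitrary computation.

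**Contributions.** Our results hold for every number of classes $L\ge3$ and every degree $d\ge20$.

- We prove a realisation result. The zero-sum coupling can perform additions, and this lets the graph energy confine the iterates to any prescribed rational polytope. The class quotients then supply any linear feedback of rank at most $L-1$ (Proposition 4).
- We derive two universality results:
  - For every recursively enumerable set $S$, there is one graph on which the trajectory encoding an integer $\nu$ converges if and only if $\nu\in S$. The outcome is the same for all time steps with divergent sum (Theorem 1).
  - For every continuous map of a cube into its interior, there is a graph on which the class margins of a few nodes follow that map to any given accuracy. This behaviour survives perturbation of the initial point, the weights and the inner solver (Theorem 2).

## 2 Related Work

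We review the known guarantees for total variation schemes, and then the universality results closest to ours.

**Total Variation Ratios on Graphs.** For a single ratio, descent and convergence properties are established in [4], [5], [6]. Bresson et al. [7] treat a sum of ratios under a simplex constraint. They also obtain a weighted descent inequality, but their weights tend to one when the iterates stabilise, which need not happen in [1]. Rangapuram et al. [8] obtain monotone descent with a more expensive inner problem. The zero-sum coupling is used in [1] and, with an additional median shift, in [2], [3]. The authors of [3] observe a decreasing sum of ratios in practice and note that this is not guaranteed.

**Universal Dynamics.** Smale [9] embedded arbitrary dynamics in systems of competing species. Turing completeness is known for recurrent networks [10], potential wells [11] and replicator dynamics in games [12]. On the static side, Průša and Werner [13], [14] showed that relaxations of labelling problems, including the Potts model, encode arbitrary linear programs.

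**Comparison to our Work.** Encoding a polytope by a labelling energy is the idea of [13], [14], and Proposition 1 is a version of it for the zero-sum coupling. Simulating counter machines by ReLU networks is standard, see e.g. [15]. The moving constraints in Section 5.2 form a discrete sweeping process in the sense of Moreau [16]. Our contribution is to realise such mechanisms within the scheme of [1], where only an unweighted graph and an initial point can be chosen, and to make the computation independent of the time steps. We know of no earlier universality result for a graph total variation scheme.

## 3 Preliminaries

**The Scheme.** Consider a graph with $n$ nodes, symmetric weights $w_{xx'}\ge0$ and degrees $\mathbf d(x)>0$. For $u\in\mathbb R^n$, let
$$J(u)=\sum_{\{x,x'\}}w_{xx'}\left|\frac{u(x)}{\mathbf d(x)}-\frac{u(x')}{\mathbf d(x')}\right|,\qquad H(u)=\|u\|_1,\qquad R=\frac JH .$$
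Label priors consist of disjoint sets of nodes $\mathcal N^1,\dots,\mathcal N^L$ and a margin $\epsilon_0>0$. The set $C$ consists of all $\mathbf u=[u^1,\dots,u^L]$ such that:

- $\sum_l u^l(x)=0$ at unlabelled nodes;
- $u^l(x)\ge\epsilon_0$ and $u^{l'}(x)\le-\epsilon_0$ for $x\in\mathcal N^l$ and $l'\ne l$.

Let $q_k^l=\operatorname{sign}(u_k^l)$, with $\operatorname{sign}0=0$, and let $\tilde q_k^l$ be its orthogonal projection on $\mathbb R\mathbf d$. The scheme of [1] reads
$$F_k(\mathbf u)=\frac{\|\mathbf u-\mathbf u_k\|_2^2}{2\,\delta t_k}+\sum_{l=1}^L\Big(J(u^l)-R(u_k^l)\langle q_k^l-\tilde q_k^l,u^l\rangle\Big),$$
$$\mathbf u_{k+1/2}=\operatorname*{argmin}_{C}F_k,\qquad \mathbf u_{k+1}=\frac{\mathbf u_{k+1/2}}{\|\mathbf u_{k+1/2}\|_2}.\tag{1}$$
The pseudo-label of $x$ is $\operatorname{argmax}_l u^l(x)$. Without priors, for a constant step and $\langle u_0^l,\mathbf d\rangle=0$, Proposition 4 of [1] gives
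$$\sum_l H(u_{k+1}^l)\big(R(u^l_{k+1})-R(u_k^l)\big)\le-\mathrm{const}\,\|\mathbf u_{k+1}-\mathbf u_k\|_2^2 .\tag{2}$$

**Problem Statement.** We seek to determine which dynamics (1) can produce, even on graphs that look easy to classify.

A *clustered instance* is a connected, simple, unweighted $d$-regular graph with $L$ disjoint sets of nodes of equal size, called *cores*. The cores contain at least 99% of the nodes, and at most 1% of the nodes of each core have a neighbour outside it. Priors are *admissible* if each $\mathcal N^l$ consists of at most half of the $l$-th core, and $\epsilon_0$ is below a positive bound depending on the instance. Empty priors are admissible.

Such a graph, with adjacency matrix $A$, is the $d$-nearest-neighbour graph of the unit vectors with Gram matrix $I+A/(d+1)$. The experiments of [1] use 20 neighbours.

**Tools.** We write $\Pi_Q$ for the Euclidean projection on a closed convex set $Q$, and $\mathbf e_i$ for the basis vectors. We use four known results.

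- **(T1)** [17] If $\Delta\ge0$ is a maximum of finitely many linear forms, then $\Delta\ge\kappa_0\operatorname{dist}(\cdot,\{\Delta=0\})$ for some $\kappa_0>0$.
- **(T2)** [18] For $d\ge3$, $\theta>0$ and all large even $n$, there is a simple $d$-regular graph on $n$ nodes with second adjacency eigenvalue at most $2\sqrt{d-1}+\theta$. For $d\ge20$, the gap of its combinatorial Laplacian can thus be taken to be at least $11$.
- **(T3)** [19] Every recursively enumerable subset of $\mathbb N$ is the halting set of a deterministic machine with finitely many states and counters. Each instruction increments a counter, or tests a counter for zero and otherwise decrements it.
- **(T4)** [20] On a compact subset of $\mathbb R^m$, linear combinations of positive parts of affine functions are dense in the continuous functions.

## 4 Realising Projected Iterations with the 1-Laplacian Graph Energy

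Throughout this section we fix $L\ge3$, $d\ge20$ and the following data:

- a non-empty rational polytope $P\subset\mathbb R^N$;
- a rational $N\times N$ matrix $B$ of rank at most $L-1$;
- vectors $b\in\mathbb Q^N$ and $\zeta\in\mathbb Z^N\setminus\{0\}$.

We aim to reproduce the iteration $\xi\mapsto\Pi_P(\xi+\delta t\,(B\xi+b))$, with an additional strong push along $\zeta$ once $\langle\zeta,\xi\rangle\ge0$.

*Core Idea.* We first work on a weighted skeleton. Its $L$ heavy sites sit at the corners of a simplex, and its light sites are tied together so that their only remaining freedom is a point of $P$. The individual class energies vary with this point while their sum is almost constant. The motion is then driven by the differences between the class quotients. Finally, we replace each site by an expander.

### 4.1 The Coupling Constraint as an Adder

Write $z=(s,X)\in\mathbb R^{1+N}$, and let
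$$K=\{s(1,\xi):s\ge0,\ \xi\in P\},\qquad Z=\Big\{t\in\mathbb R^L:\sum_lt^l=0\Big\}.$$
Describe $P$ by finitely many inequalities $j+\langle\beta,\xi\rangle\ge0$ with integer coefficients. Choose a box $\mathcal B=\{-D,\dots,D\}^N$ containing their vectors $\beta$ and also $\zeta$. Choose an integer $j_0$ larger than their constants $|j|$, and larger than $|\langle\beta,\xi\rangle|$ on $\mathcal B\times P$. Set
$$r=12Lj_0,\qquad f_{j,\beta}(z)=\frac{js+\langle\beta,X\rangle}{r},\qquad f_*=f_{r/L,\zeta}.$$

Let $\mathcal F$ consist of $f_*$, $s-f_*$, and all $f_{j,\beta}$ with $j\in\mathbb Z$ and $\beta\in\mathcal B$ that map $\{1\}\times P$ into $[0,1]\setminus\{1/L,1-1/L\}$. This finite set is closed under $f\mapsto s-f$, and its elements are non-negative on $K$. It contains $0$, $s$ and the forms defining $P$.

The set of *sites* is
$$\mathcal A=\Big\{a=(a^1,\dots,a^L)\in\mathcal F^L:\sum_la^l=s\Big\}.$$
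The *corner* $A_i$ is the site with $i$-th entry $s$ and all other entries $0$. A *configuration* is a map $v:\mathcal A\to Z$, and we identify $Z$ with the constant configurations. For possibly signed weights $w$ on pairs of sites, put
$$J_w(v^l)=\sum_{\{a,a'\}}w_{aa'}|v_a^l-v_{a'}^l|.$$
Each $z$ defines a configuration by $\Phi(z)_a^l=a^l(z)-s/L$.

**Proposition 1.** *There are rational weights $w^0\ge0$, positive on all pairs containing a corner, and $\kappa_0>0$, such that $\Delta(v)=\sum_lJ_{w^0}(v^l)-2\sum_lv^l_{A_l}$ satisfies:*

1. *$\Delta=0$ on $Z+\Phi(K)$, and $\Delta(v)\ge\kappa_0\operatorname{dist}(v,Z+\Phi(K))$ for all configurations $v$;*
2. *$J_{w^0}(\Phi(z)^l)=2(L-1)s/L$ for all $z\in K$ and all $l$.*

*Proof.* Call distinct sites $a,a'$ *comparable* if each $a^l-a'^l$ is non-negative on $K$ or non-positive on $K$. Let $\sigma^l_{aa'}$ be its sign, taken to be $0$ if it vanishes on $K$. Let $\phi_a=\sum_{a'}\sigma_{aa'}$, where the sum runs over the sites comparable with $a$. Then $\sum_a\phi_a=0$ and $|\phi_a^l|<|\mathcal A|$.

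Give weight $1$ to each comparable pair. For each $a$ and $i$ with $a\ne A_i$, add the weight $(|\mathcal A|+\phi_a^i)/2$ to the pair $\{a,A_i\}$. We have
$$\|v_a-v_{a'}\|_1\ge\langle\sigma_{aa'},v_a-v_{a'}\rangle,\qquad\|v_{A_i}-v_a\|_1\ge2(v^i_{A_i}-v_a^i),\tag{3}$$
where the second inequality uses the zero sum. Hence the total energy is at least
$$\sum_a\langle\phi_a,v_a\rangle+\sum_{a,i}(|\mathcal A|+\phi_a^i)(v^i_{A_i}-v_a^i)=|\mathcal A|^2\sum_iv^i_{A_i}.$$
Multiplying the weights by $2/|\mathcal A|^2$ defines $w^0$ and gives $\Delta\ge0$. Equality holds in (3) on $Z+\Phi(K)$, so $\Delta$ vanishes there. Point 2 follows because the construction is invariant under permutations of the classes.

By (T1), it remains to show that $\Delta(v)=0$ implies $v\in Z+\Phi(K)$. Fix $l\ne i$. Every site $a$ equals, or is comparable with, the site having $a^l$ in position $l$, $s-a^l$ in position $i$, and zeros elsewhere. Equality in (3) therefore implies that $v_a^l$ depends only on $l$ and $a^l$. Write $v_a^l=t^l+\psi_l(a^l)$ with $\psi_l(0)=0$.

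By the zero sum, $\sum_l\psi_l(a^l)$ does not depend on $a$. Comparing $(f,0,s-f,0,\dots)$ with $(0,f,s-f,0,\dots)$, and likewise for other positions, shows that all $\psi_l$ equal one function $\psi$. Comparing $(f,f',s-f-f',0,\dots)$ with $(f+f',0,s-f-f',0,\dots)$ gives
$$\psi(f+f')=\psi(f)+\psi(f')\qquad\text{whenever } f,f',f+f'\in\mathcal F.\tag{4}$$

Put $s_0=r\psi(f_{1,0})$. Then $\psi(f_{j,0})=js_0/r$ for $0\le j\le2j_0$. For fixed $\beta\in\mathcal B$, the form $f_{j,\beta}$ can lie in $\mathcal F$ only if $-j_0<j<r+j_0$. It does lie in $\mathcal F$ if $j\in[0,r]$ is at distance at least $j_0$ from $0$, $r/L$, $r-r/L$ and $r$. Consecutive allowed values of $j$ thus differ by at most $2j_0$, and (4) gives
$$\psi(f_{j,\beta})=\frac{js_0+\chi(\beta)}{r}$$
for a function $\chi$ on $\mathcal B$.

Applying (4) to $f_{j_0,\beta}+f_{j_0,\beta'}=f_{2j_0,\beta+\beta'}$ shows that $\chi$ is additive on the box. Hence $\chi=\langle\cdot,X_0\rangle$ for some $X_0$, and $v-\Phi(z_0)\in Z$ for $z_0=(s_0,X_0)$.

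Finally, equality in the second part of (3) means that $v_a^l\ge v^l_{A_i}$ for $l\ne i$. So $f(z_0)\ge0$ for every $f\in\mathcal F$, including $s$ and the forms defining $P$. As $P$ is bounded, $z_0\in K$. ∎

### 4.2 Prescribing the Class Quotients

We now control the numerator and denominator of each quotient. For $f\in\mathcal F\setminus\{f_*\}$, the form $f-s/L$ has a constant non-zero sign $\varsigma(f)$ on $K\setminus\{0\}$. We set $\varsigma(f_*)=-1$.

**Proposition 2.**

1. *For any rational linear forms $E_1,\dots,E_L$ in $z$, there are rational signed weights $w'$ with $J_{w'}(\Phi(z)^l)=E_l(z)$ on $K$. They can be supported on pairs containing a corner, and chosen linearly in $(E_l)$.*
2. *For any $h_1,\dots,h_L\in\mathbb Q^N$, there are rational masses $\mu_a>0$, equal to $1$ at sites having an entry $f_*$, and constants $\kappa_1,\kappa_2>0$ and $\kappa_3$, such that for all $z$*
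$$\sum_a\mu_a\Phi(z)_a=0,\qquad\sum_a\mu_a|\Phi(z)_a|^2=\kappa_1s^2+\kappa_2|X|^2,$$
$$\sum_a\mu_a\,\varsigma(a^l)\Phi(z)_a^l=\kappa_3s+\langle h_l,X\rangle .$$

*Proof.* For $l\ne i$, $j\in\{j_0,2j_0,r/2\}$ and $\beta\in\mathcal B$, let $a(l,i,j,\beta)$ be the site with $f_{j,\beta}$ in position $l$, $s-f_{j,\beta}$ in position $i$, and zeros elsewhere. Abbreviate $Y=\langle\beta,X\rangle/r$.

*Point 1.* On $K$, the pair $\{a,A_i\}$ contributes $s-a^i$ to class $i$ and $a^l$ to every other class $l$. Pairs of corners contribute $s(\mathbf e_l+\mathbf e_i)$, and these vectors span $s\mathbb Q^L$ because $L\ge3$.

Take $a=a(l,i,j_0,\beta)$ and $i'\notin\{l,i\}$. The contributions of $\{a,A_{i'}\}$ and $\{a,A_l\}$ differ by $2Y\mathbf e_l$ modulo $s\mathbb Q^L$. The linear map from weights to forms is therefore onto, and we choose a right inverse.

*Point 2.* Call the three sums the mean, the quadratic sum and the $l$-th signed sum. Start with all masses equal to $1$. By symmetry, the mean vanishes and the signed sums coincide.

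Transferring a unit mass from $a(l,i,j,-\beta)$ to $a(l,i,j,\beta)$ has the following effects:

- it adds $2Y(\mathbf e_l-\mathbf e_i)$ to the mean;
- it adds $4(2j/r-1)sY$ to the quadratic sum;
- it adds $-2Y$ to the $i$-th signed sum;
- it adds $2Y$ to the $l$-th signed sum if $j=r/2$, and $-2Y$ otherwise.

The transfer at $r/2$ minus the transfer at $j_0$ thus changes only the $l$-th signed sum, by $4Y$, and the mixed term of the quadratic sum. The transfer at $2j_0$ minus the transfer at $j_0$ changes only that mixed term, by a non-zero multiple of $sY$. Rational combinations, with $\beta$ ranging over the basis vectors, produce the required $h_l$ and remove the mixed term.

Next, for a given $\beta$, add the same mass at $a(l,i,j,\pm\beta)$ for every choice of $l,i,j$ and sign. Apart from terms in $s$ alone, which are the same for all classes, this only adds a positive multiple of $Y^2$ to the quadratic sum.

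We use this operation three times. With basis vectors, it makes all masses positive. With vectors $\mathbf e_j\pm\mathbf e_{j'}$, it cancels the off-diagonal terms in $X$. With basis vectors again, it equalises the diagonal. ∎

### 4.3 The Flow on the Skeleton

Write $B=\sum_{l<L}h_lg_l^\top$ with rational vectors and each $h_l$ in the range of $B$. Set $h_L=0$, and take the masses of Proposition 2.

We first fix a large rational $\Lambda$, and then a small rational $\eta>0$. Below, $O(1)$ is bounded independently of $\Lambda$ once $\eta$ is small, and $o(1)$ tends to zero with $\eta$ for fixed $\Lambda$. Both are uniform in $\xi\in P$ and in the time step.

Let $M_a=1+\eta\mu_a$ at the corners and $M_a=\eta\mu_a$ elsewhere. The subscript $M$ denotes inner products and norms weighted by these masses. Put
$$\lambda=L-1+\eta\kappa_1,\qquad\lambda'=\frac{2(L-1)}L+\eta\kappa_3,\qquad\omega=\frac{\eta\kappa_2}\lambda,$$
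$$\|z\|_\omega^2=s^2+\omega|X|^2,\qquad \mathsf H_l(z)=\lambda's+\eta\langle h_l,X\rangle .$$
Then $\|\Phi(z)\|_M^2=\lambda\|z\|_\omega^2$. Define
$$E_l=\kappa_2\lambda'\langle g_l,X\rangle\quad(l<L),\qquad E_L=-\sum_{l<L}E_l-\eta\kappa_2\langle b,X\rangle.$$
Proposition 2 gives signed weights $w'=O(1)$ realising the forms $E_l+\Lambda\eta(\kappa_3s+\langle h_l,X\rangle)$. For large $\Lambda$, the weights $w=\Lambda w^0+w'$ are positive on the support of $w^0$ and vanish elsewhere. By Proposition 1,
$$J_w(\Phi(z)^l)=\Lambda\mathsf H_l(z)+E_l(z)\qquad(z\in K).\tag{5}$$

For $\xi\in P$, let $s=s(\xi)=(1+\omega|\xi|^2)^{-1/2}$, $z=s(1,\xi)$ and $v=\Phi(z)$. Let $q^l=\operatorname{sign}v^l$, let $\tilde q^l$ be its $M$-weighted mean, and let $R_l=J_w(v^l)/\langle q^l,v^l\rangle_M$. The skeleton version of $F_k$, with step $\delta>0$, is
$$F(v')=\frac{\|v'-v\|_M^2}{2\delta}+\sum_l\Big(J_w(v'^l)-R_l\langle q^l-\tilde q^l,v'^l\rangle_M\Big).$$

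**Proposition 3.** *For $\Lambda$ large, $\eta$ small, every $\xi\in P$ and every $\delta>0$, the minimiser of $F$ is $\Phi(z')$ with $z'=s'(1,\xi')$, where*
$$\xi'=\Pi_P\Big(\frac{s\xi+\delta G}{s'}\Big),\qquad G=B\xi+b+e+\gamma\zeta.$$
*Moreover:*

1. *$e=o(1)$ and $e$ lies in the range of $B$;*
2. *$\gamma=0$ if $\langle\zeta,\xi\rangle<0$, and $\gamma\ge\Lambda\kappa_4/\kappa_2$ otherwise, for a constant $\kappa_4>0$;*
3. *$\|z'\|_\omega\ge1$, with equality only if $z'=z$;*
4. *$\|z'-z\|_\omega\le C_\Lambda\sqrt\omega\,\delta$, with $C_\Lambda$ independent of $\eta$, $\xi$ and $\delta$.*

*Proof.* We first minimise over $\Phi(K)$. Let $\vartheta=1+\operatorname{sign}\langle\zeta,\xi\rangle$ and $\kappa_4=\#\{a:a^l=f_*\}/r$, which does not depend on $l$. For any $z'=(s',X')$, Proposition 2 gives
$$\langle q^l,\Phi(z')^l\rangle_M=\mathsf H_l(z')+\eta\kappa_4\vartheta\langle\zeta,X'\rangle,\qquad\langle\tilde q^l,\Phi(z')^l\rangle_M=0.\tag{6}$$
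By (5) and (6), $R_l=\Lambda+\kappa_2\langle g_l,\xi\rangle+o(1)$ for $l<L$, and $R_L=\Lambda+O(1)$.

On $\Phi(K)$, the sum over $l$ in $F$ is a linear form in $z'$ that vanishes at $z$. Reading off its dependence on $X'$ from (5) and (6), we find that it equals $-\eta\kappa_2\langle G,X'-s'\xi\rangle$, where
$$G=b+\frac1{\kappa_2}\sum_{l<L}(R_l-\Lambda)h_l+\frac{\kappa_4\vartheta}{\kappa_2}\Big(\sum_lR_l\Big)\zeta .$$
This proves points 1 and 2.

The restricted minimiser $z'$ is therefore the projection of $z+\delta f$ on $K$ for the norm $\|\cdot\|_\omega$, where $f=(-\omega\langle G,\xi\rangle,G)$. Projections are non-expansive, which gives point 4. Since $f$ is orthogonal to $z$ and $K$ is a convex cone, $\langle z',z\rangle_\omega\ge\langle z+\delta f,z\rangle_\omega=1$. This gives point 3 and $s'>0$. Minimising over $X'\in s'P$ with $s'$ fixed gives the formula for $\xi'$.

It remains to show that $v^*=\Phi(z')$ minimises $F$ over all configurations. Let $\hat F\le F$ be obtained by replacing the quadratic term with its tangent at $v^*$. This functional is invariant under translations by $Z$, because $v^*-v$ and $q^l-\tilde q^l$ have zero weighted mean. By first-order optimality, $v^*$ minimises $\hat F$ on $Z+\Phi(K)$.

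We claim that $\hat F-\Lambda\Delta$ has Lipschitz constant $O(1)$. It consists of three parts.

- The terms $J_{w'}$ have weights $O(1)$.
- The tangent has coefficients $M_a(v_a^*-v_a)/\delta$, which are $o(1)$ by point 4. Indeed, the corners depend only on $s$, and the other masses are of order $\eta$.
- The remaining part is $2\Lambda\sum_lv'^l_{A_l}-\sum_lR_l\langle q^l-\tilde q^l,v'^l\rangle_M$. The coefficient $M_a(q_a^l-\tilde q^l)$ equals $2(\mathbf 1_{l=i}-1/L)+o(1)$ at $a=A_i$, and is $o(1)$ elsewhere. Since $R_l=\Lambda+O(1)$ and $v'_{A_i}\in Z$, the terms of order $\Lambda$ cancel.

Choose $\Lambda$ so that $\kappa_0\Lambda$ strictly exceeds this Lipschitz constant. By Proposition 1, projecting a configuration on $Z+\Phi(K)$ then cannot increase $\hat F$. So $v^*$ minimises $\hat F$, and hence $F$, globally. ∎

### 4.4 Regular Graphs and Label Priors

We now transfer the construction to the scheme (1). We denote by $\bar{\mathbf u}$ the orthogonal projection of $\mathbf u$ on the constant functions with values in $Z$.

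**Proposition 4.** *For every $0<\varepsilon\le1/2$, there are a clustered instance and an injective linear map $\Psi:\mathbb R^{1+N}\to\mathbb R^{n\times L}$ with the following properties. The map $\Psi$ is a multiple of a rational map, and its values have zero sum at each node and zero mean in each class. For $\xi\in P$, we have $s(\xi)=\|\Psi(1,\xi)\|_2^{-1}\in[1-\varepsilon,1]$. Writing $\iota(\xi)=s(\xi)\Psi(1,\xi)$, we have $\iota(\xi)\in C$ for all admissible priors, and:*

1. *There are nodes $x_1,\dots,x_N$ outside the cores and $\Gamma>0$ such that $\Gamma(u^1(x_j)-u^2(x_j))=X_j$ for $\mathbf u=\Psi(s,X)$. For $\mathbf u=\iota(\xi)$, classes 1 and 2 strictly exceed all others at these nodes.*
2. *If $\mathbf u_k=\iota(\xi)$, then for every $\delta t_k>0$ we have $\mathbf u_{k+1}=\iota(\xi')$, with*
$$\xi'=\Pi_P\big(\alpha\xi+\tau(B\xi+b+e+\gamma\zeta)\big).\tag{7}$$
*Here $e$ lies in the range of $B$ and $|e|\le\varepsilon$. We have $\gamma=0$ if $\langle\zeta,\xi\rangle<0$, and $\gamma\ge1/\varepsilon$ otherwise. The positive scalars $\alpha,\tau$ satisfy*
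$$\alpha\le\frac{s(\xi)}{s(\xi')},\qquad|\alpha-1|\le\varepsilon\tau,\qquad\Big|\frac{\delta t_k}\tau-1\Big|\le\varepsilon(1+\delta t_k).\tag{8}$$
*If $\xi'\ne\xi$, then $\|\mathbf u_{k+1/2}\|_2>1$.*
3. *Fix $\delta t_k$ and $\xi$ with $\langle\zeta,\xi\rangle<0$. For all $\mathbf u_k$ near $\iota(\xi)$,*
$$\mathbf u_{k+1/2}=\bar{\mathbf u}_k+s'\,\Psi\big(1,\Pi_P(\hat\xi)\big),$$
*where $s'>0$ and $\hat\xi$ depend continuously on $\mathbf u_k$. At $\mathbf u_k=\iota(\xi)$, the point $\hat\xi$ is the argument of $\Pi_P$ in (7).*

*Proof.* Choose large integers $n_1,n_2$ such that all $n_1M_a$ and $n_2w_{aa'}$ are even integers, and such that
$$\varrho=\frac{n_2\sqrt\lambda}{d\sqrt{n_1}}$$
is close to $1$. Replace each site $a$ by a cluster $V_a$ of $n_1M_a$ nodes, carrying a graph from (T2).

In $V_a$, delete a matching that covers $n_2\sum_{a'}w_{aa'}=O(\sqrt{n_1})$ nodes. This is possible because a maximal matching in a regular graph covers at least half of the nodes. Give each exposed node one new edge, so that $n_2w_{aa'}$ edges join $V_a$ to $V_{a'}$.

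The resulting graph is simple and $d$-regular. The Laplacian of a matching has norm at most $2$, so each cluster retains a gap of at least $9$. With the sets $V_{A_l}$ as cores, we obtain a clustered instance for small $\eta$ and large $n_1$.

Lift a configuration $v$ to the function equal to $v_a/\sqrt{\lambda n_1}$ on $V_a$, and let $\Psi(z)$ be the lift of $\Phi(z)$. Then $\|\Psi(z)\|_2=\|z\|_\omega$. Point 1 holds for any node $x_j$ in the cluster of $a(1,2,r/2,\mathbf e_j)$.

Let $\mathbf u_k=\iota(\xi)$. On lifted configurations,
$$F_k=\frac{n_2}{d\sqrt{\lambda n_1}}\,F\quad\text{with }\delta=\varrho\,\delta t_k,\qquad\text{and}\qquad R(u_k^l)=\frac{n_2}{dn_1}R_l.$$
By Proposition 3, $\mathbf u^*=\Psi(z')$ is optimal among the lifts. We show that it is optimal among all functions that have zero sum at the unlabelled nodes.

The spectral gap implies that at least $9|W|\,|V_a\setminus W|/|V_a|$ internal edges leave any $W\subset V_a$. Let $u$ be a function on $V_a$, and let $u^\circ$ be its mean over the unlabelled nodes, which form at least half of $V_a$. Integrating over the level sets of $u$ gives
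$$\sum_{\text{edges in }V_a}|u(x)-u(x')|\ \ge\ \frac9{|V_a|}\sum_{\{x,x'\}\subset V_a}|u(x)-u(x')|\ \ge\ \frac94\sum_{x\in V_a}|u(x)-u^\circ|.\tag{9}$$

Replace the quadratic term of $F_k$ by its tangent at $\mathbf u^*$. The edges between clusters form a matching, so their energy is $1/d$-Lipschitz in $\ell_1$. By point 4 of Proposition 3 and the formula for $R(u_k^l)$, all linear terms have coefficients $O(n_1^{-1/2})$, uniformly in $\delta t_k$. For large $n_1$, these terms together have a Lipschitz constant strictly below $9/(4d)$.

By (9), replacing each $u^l$ on each cluster by its mean over the unlabelled nodes does not increase the linearised functional. The result is a lifted configuration, which proves the optimality of $\mathbf u^*$.

Since $s'\ge s(\xi')\ge1/2$, the points $\mathbf u^*$ and $\iota(\xi)$ satisfy the priors strictly when $\epsilon_0<1/(2L\sqrt{\lambda n_1})$. Hence $\mathbf u_{k+1/2}=\mathbf u^*$. Point 2 now follows from Proposition 3 with $\alpha=s/s'$ and $\tau=\delta/s'$, taking $\Lambda$ large, then $\eta$ small, then $\varrho$ close to $1$.

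For point 3, no entry of $\iota(\xi)$ vanishes. Near this point, the signs $q_k^l$ are therefore constant and the quotients are continuous. On the orthogonal sum $Z+\Psi(K)$, the minimiser of $F_k$ is $\bar{\mathbf u}_k+\Psi(z')$, where $z'$ is the $\|\cdot\|_\omega$-projection on $K$ of a point $(\hat s,\hat X)$ depending continuously on $\mathbf u_k$. We set $\hat\xi=\hat X/s'$. The two Lipschitz comparisons and the prior inequalities were strict, so they persist and show that this point is $\mathbf u_{k+1/2}$. ∎

## 5 Universality Results

This section applies Proposition 4 with matrices of rank two, so that three classes suffice.

### 5.1 Computing with Projections

A *network* is a composition of rational linear maps and coordinatewise positive parts. A *program* is a finite list of closed rational half-spaces whose boundaries contain the origin. It acts by projecting on them in order.

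**Proposition 5.** *For every network $\mathcal G:\mathbb R^m\to\mathbb R^m$, there are a program on a space $\mathbb R^m\times\mathbb R^{m'}$ and a power $\theta$ of $1/2$ such that the program maps $(y,0)$ to $(\theta\mathcal G(y),0)$ for all $y$.*

*Proof.* Taking the positive part of a coordinate is a half-space projection. Two opposite half-spaces give the projection on a hyperplane. Mutually orthogonal hyperplanes then give the projection on any rational subspace.

To apply a rational matrix $A$, choose a power $\theta'$ of $1/2$ such that $I-\theta'^2A^\top A$ is positive definite. A positive definite rational quadratic form is a sum of squares of rational linear forms. So there is a rational $A'$ for which $Uy=(\theta'Ay,A'y)$ is an isometry.

Using fresh coordinates, project $(y,0)$ on the graph of $U$, which gives $(y,Uy)/2$. Then set everything except the block $\theta'Ay/2$ to zero. After the last layer, the same operation with $U=I$ moves the result back to the original coordinates. All layers are positively homogeneous, so the scalar factors multiply. ∎

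### 5.2 One Graph for All Time Steps

**Theorem 1.** *Let $L\ge3$, $d\ge20$, and let $S\subset\mathbb N$ be recursively enumerable. There are a clustered instance, a node $x$ and initial points $\mathbf u_0(\nu)$, $\nu\in\mathbb N$, such that for all admissible priors and all positive steps with $\sum_k\delta t_k=\infty$:*

1. *if $\nu\in S$, the trajectory $\mathbf u_k$ is eventually constant;*
2. *if $\nu\notin S$, it does not converge, and the pseudo-label of $x$ changes infinitely often.*

*Each $\mathbf u_0(\nu)$ lies in $C$, satisfies $\langle u_0^l,\mathbf d\rangle=0$, and is the normalisation of a rational vector computable from $\nu$. In particular, there is a fixed graph on which convergence of (1) is undecidable.*

*Proof.* We build a program, a clock that runs it, and a mechanism that stops the clock.

*The program.* Take a machine for $S$ from (T3), with an absorbing halting state. Encode its configuration by the state indicators and the counters. If $\sigma$ is a state indicator and $\nu'$ a counter, then $(\sigma-\nu')_+$ indicates that the machine is in that state with that counter equal to zero. The next configuration is linear in these quantities and the current configuration. One machine step is thus a network. Add an output $t$ equal to the indicator of the halting state, and apply Proposition 5.

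Add a further coordinate $y_0$, the *flag*, and choose $j$ with $2^{-j}<\theta$. Append to the program $j$ repetitions of the projections on $\{y_0=t\}$ and $\{t=0\}$. They replace $y_0$ by $2^{-j}(y_0+t)$ and reset $t$.

Start from input $\nu$, with $y_0=-1$ and all auxiliary coordinates zero, and repeat the program. If $\nu\notin S$, the flag is negative after every projection. If $\nu\in S$, then $t=\theta^i$ in round $i$ for all large $i$, and the flag eventually becomes positive because $2^{-j}<\theta$.

Write $y=(y_0,\hat y)$ for all these coordinates, and $\langle\beta_i,y\rangle\le0$, $i=1,\dots,p$, for the half-spaces. We have $p\ge3$.

*The clock.* Consider a regular $2p$-gon $\Omega$ inscribed in the unit circle, with vertices $o_j$ and sides $S_j=[o_j,o_{j+1}]$ in counterclockwise order. Let $B_0$ be the rotation by $3\pi/(4p)$. For $c\in S_j$, the angle from the outer normal of $S_j$ to $B_0c$ lies in $[\pi/(4p),5\pi/(4p)]$.

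Hence there is $\varepsilon_1>0$ such that, for $c\in S_j$, every vector $f$ with $|f-B_0c|\le\varepsilon_1$:

- points strictly outwards across $S_j$;
- has counterclockwise component at least $\varepsilon_1$ along $S_j$;
- lies in the interior of the cone spanned by $o_j$ and $o_{j+2}$.

Also, each $o_j$ is interior to the normal cone of $\Omega$ at $o_j$. After decreasing $\varepsilon_1$, these properties survive a small perturbation, so we take $\Omega$ and $B_0$ rational.

The last property implies that points outside $\Omega$ in the cone spanned by $o_j,o_{j+1}$ project on $S_j$. Therefore, for any $\tau>0$ and any $c,f$ as above, the point $\Pi_\Omega(c+\tau f)$ either lies on $S_{j+1}$, or lies on $S_j$ at least $\varepsilon_1\tau$ ahead of $c$. If $\sum\tau=\infty$, such updates move counterclockwise forever and land on every side in turn.

*The polytope.* Let $\ell_i$ be the affine function that vanishes on $S_{2i}$ and equals $1$ at the origin. Fix a rational $\varepsilon_2>0$ with $6\varepsilon_2|\nabla\ell_i|\le\varepsilon_1|\beta_i|$ for all $i$. Let $P$ consist of the points $\xi=(c,y)$ with
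$$c\in\Omega,\qquad\langle\beta_i,y\rangle\le\varepsilon_2\ell_i(c)\quad(1\le i\le p),\tag{10}$$
$$\|y\|_\infty\le1,\qquad y_0\le\varepsilon_3\big(3-\|(c,\hat y)\|_\infty\big).\tag{11}$$
For a small rational $\varepsilon_3>0$, the flag has a unique maximiser $\xi_*$ on $P$, given by $c=0$, $\hat y=0$ and $y_0=3\varepsilon_3$.

Choose $\rho>0$ so small that (11) is strict whenever $c\in\Omega$ and $|y|\le\rho$. We also require that the caps
$$O_i=\{c\in\Omega:\varepsilon_2\ell_i(c)\le\rho|\beta_i|\}$$
be pairwise disjoint and miss the midpoint of $S_1$. For $|y|\le\rho$, the $i$-th inequality in (10) can be active only if $c\in O_i$.

Apply Proposition 4 with $B(c,y)=(B_0c,0)$, $b=0$, $\langle\zeta,\xi\rangle=y_0$ and a sufficiently small $\varepsilon$. Let $\xi_0$ have $c$ at the midpoint of $S_1$, and let its $y$ be the starting vector above, scaled by a positive rational to norm at most $\rho/2$. Set $\mathbf u_0(\nu)=\iota(\xi_0)$. By (8), $\sum_k\tau_k=\infty$, and every product $\alpha_0\cdots\alpha_k$ is at most $2$.

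*While the flag is negative.* Here $\gamma=0$, and $e$ lies in the clock plane. So (7) reads
$$(c',y')=\Pi_P\big(\alpha c+\tau(B_0c+e),\ \alpha y\big).$$
In particular, $y'$ is the projection of $\alpha y$ on the fibre of $P$ over $c'$. This fibre contains $0$, so $|y'|\le\alpha|y|$, and $|y|\le\rho$ throughout. Apart from $c'\in\Omega$, at most one constraint is therefore active.

The optimality conditions give
$$y'=\alpha y-\mu\beta_i,\qquad c'=\Pi_\Omega\big(\alpha c+\tau(B_0c+e)+\mu\varepsilon_2\nabla\ell_i\big),\qquad\mu\ge0,$$
where $\mu>0$ requires $c'\in O_i$ and $\langle\beta_i,y'\rangle\ge0$.

The point being projected is within $3\tau$ of $\xi\in P$, so $\mu|\beta_i|\le3\tau$. Thus $c'=\Pi_\Omega(c+\tau f)$ with $|f-B_0c|\le3\varepsilon+\varepsilon_1/2\le\varepsilon_1$, and the clock runs as described.

Now divide $y$ by the accumulated product of the factors $\alpha$. The rescaled vector does not move while the clock lands outside the caps. During a passage through $O_i$, it can only move in the direction $-\beta_i$, and never beyond the hyperplane $\langle\beta_i,\cdot\rangle=0$. When the clock lands on $S_{2i}$, it must satisfy $\langle\beta_i,y\rangle\le0$.

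Each passage therefore performs *exactly* the $i$-th projection of the program, and all intermediate values lie on the segment joining its input to its output.

If $\nu\notin S$, the flag consequently stays negative forever. The first coordinate of the clock is then infinitely often above $1/4$ and infinitely often below $-1/4$. Point 1 of Proposition 4 provides the node $x$ and proves statement 2. If $\nu\in S$, the flag becomes non-negative after finitely many iterations.

*Once the flag is non-negative.* Now $\gamma\ge1/\varepsilon$, and (7) has the form
$$\xi'=\Pi_P\big(\xi+\tau\gamma(\zeta+e')\big),\qquad|e'|\le3\varepsilon.$$
The normal cones of $P$ at points other than $\xi_*$ are finitely many and do not contain $\zeta$. Let $3\varepsilon_4>0$ bound their distance to $\zeta$ from below. This number depends only on $P$, so we may assume $3\varepsilon\le\varepsilon_4$.

If $\xi'\ne\xi_*$, it follows that $|\xi'-\xi|\ge2\varepsilon_4\tau\gamma$. The projection inequality then gives
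$$y_0'-y_0\ \ge\ \frac{|\xi'-\xi|^2}{\tau\gamma}-\varepsilon_4|\xi'-\xi|\ \ge\ 2\varepsilon_4^2\tau\gamma .$$
The flag is bounded and $\sum\tau_k=\infty$, so the trajectory reaches $\xi_*$. The same inequality prevents it from leaving. This proves statement 1. ∎

### 5.3 Robust Simulation of Arbitrary Dynamics

The computation in Theorem 1 is exact, but it is stored at a decreasing amplitude. Our second result works at a fixed amplitude and tolerates errors. For a constant step $\delta t$, let $T$ denote the map $\mathbf u_k\mapsto\mathbf u_{k+1}$.

**Theorem 2.** *Let $L\ge3$, $d\ge20$, $\delta t>0$, $\varepsilon'>0$, and let $g:[-1,1]^m\to(-1,1)^m$ be continuous. There are a clustered instance, an integer $p\ge1$ and a read-out*
$$\pi(\mathbf u)=\Gamma\big(u^1(x_j)-u^2(x_j)\big)_{j=1}^m$$
*with the following property. For all admissible priors, there is an open subset $U$ of the unit sphere of $\mathbb R^{n\times L}$ such that*
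$$\pi(U)=(-1,1)^m,\qquad T^p(\overline U)\subset U,\qquad|\pi\circ T^p-g\circ\pi|<\varepsilon'\ \text{ on }\overline U.$$
*On $U$, the pseudo-label of $x_j$ is 1 if $\pi_j>0$ and 2 if $\pi_j<0$. These conclusions persist under all sufficiently small perturbations of the weights, of $\delta t$, and of each computed minimiser.*

*Proof.* Extend $g$ continuously to $[-2,2]^m$. By (T4), we can approximate it there by $m$ outputs of a network evaluated at $(y,1)$.

We use a data space containing $y$, a coordinate $y_0$ for the constant input, the auxiliary coordinates of Proposition 5, and a register $y_\star$. An *ideal step* multiplies $y_\star$ by $7$ and then projects on a prescribed set.

Starting with $y_\star=0$, three ideal steps with the sets $\{y_j=y_\star\}$, $\{y_j=y_\star\}$ and $\{y_\star=0\}$ act on $(y_j,y_\star)$ as
$$(y_j,0)\mapsto(y_j/2,y_j/2)\mapsto(2y_j,2y_j)\mapsto(2y_j,0).$$
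They therefore double $y_j$. Form a list $Q_1,\dots,Q_p$ consisting of:

1. the set $\{y_0=1\}$;
2. the program of the network;
3. enough doublings of each $y_j$ to cancel the factor $\theta$;
4. the subspace on which all coordinates other than $y$ vanish.

The ideal steps along this list map $(y,0)$ to an arbitrarily good approximation of $(g(y),0)$. Intersect all $Q_i$ with a rational cube containing $[-2,2]^m\times\{0\}$ and all the resulting intermediate points. This does not change those points.

We now use a clock $c\in\mathbb R^p$ and the Cayley polytope
$$P=\operatorname{conv}\bigcup_{i=1}^p\{\mathbf e_i\}\times Q_i.$$
Let $\nu(c)$ be the linear form with $\nu(\mathbf e_i)=i+1$ for $i<p$ and $\nu(\mathbf e_p)=1$. Define $B$ and $b$ by
$$(B\xi+b)_{c_i}=\Theta\,(2i\,\nu(c)-i^2),\qquad(B\xi+b)_{y_\star}=\gamma_0y_\star,$$
with all other components zero. Here $\Theta$ is a large integer, and $\gamma_0$ is a rational number close to $6/\delta t$. The matrix $B$ has rank two. Apply Proposition 4 with $\langle\zeta,\xi\rangle=-\sum_ic_i$, which equals $-1$ on $P$.

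Suppose that $c$ is a basis vector, put $\nu=\nu(c)$, and let $(\hat c,\hat y)$ be the point projected in (7). Since $2i\nu-i^2=\nu^2-(i-\nu)^2$, we have
$$\hat c_\nu-\hat c_i\ge\tau(\Theta-2\varepsilon)-\alpha\qquad(i\ne\nu).$$
For small $\varepsilon$, the scalar $\tau$ is close to $\delta t$, the scalar $\alpha$ is close to $1$, and $\hat y$ is bounded independently of $\Theta$.

For large $\Theta$, the projection is $(\mathbf e_\nu,y')$ with $y'=\Pi_{Q_\nu}\hat y$. Indeed, the variational inequality holds at the points of $\{\mathbf e_\nu\}\times Q_\nu$ by the definition of $y'$. At a point $(\mathbf e_i,y'')$ with $i\ne\nu$, it reads
$$\hat c_i-\hat c_\nu+1+\langle\hat y-y',y''-y'\rangle\le0,$$
and it holds strictly.

The clock thus advances by one phase per iteration. The data update is arbitrarily close to the ideal step if $\varepsilon$ and $|\gamma_0\delta t-6|$ are small.

Take the read-out nodes of the coordinates $y$, so that $\pi(\iota(\xi))=s(\xi)y$. Let $\mathcal D$ be the compact set of points $\iota(\mathbf e_p,y,0)$ whose read-out lies in $[-1,1]^m$. Since $s\ge1/2$, these points have $y\in[-2,2]^m$, and $\pi(\mathcal D)=[-1,1]^m$. If all the approximations are fine enough, then
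$$T^p(\mathcal D)\subset\mathcal D\cap\pi^{-1}\big((-1,1)^m\big),\qquad|\pi\circ T^p-g\circ\pi|<\varepsilon'\ \text{ on }\mathcal D.$$

For small $\rho>0$, set
$$U=\big\{\mathbf u:\ \|\mathbf u\|_2=1,\ \operatorname{dist}(\mathbf u,\mathcal D)<\rho,\ \|\bar{\mathbf u}\|_2<\rho/2,\ \pi(\mathbf u)\in(-1,1)^m\big\}.$$
Let $\mathbf u_0\in\overline U$. By compactness and point 3 of Proposition 4, for $1\le k\le p$,
$$\mathbf u_k=\bar{\mathbf u}_k+\sqrt{1-\|\bar{\mathbf u}_k\|_2^2}\;\iota(\xi_k),\qquad\bar{\mathbf u}_k=\frac{\bar{\mathbf u}_{k-1}}{\|\mathbf u_{k-1/2}\|_2}.$$
The strict inequalities above persist. Thus the clock of $\xi_k$ is exactly $\mathbf e_k$, the point $\iota(\xi_p)$ lies in $\mathcal D$, and the read-out of $\mathbf u_p$ satisfies the required bounds.

Along trajectories from $\mathcal D$ the clock moves at every step, so $\|\mathbf u_{k-1/2}\|_2>1$ there and also nearby. Hence $\|\bar{\mathbf u}_p\|_2<\rho/2$ and $\operatorname{dist}(\mathbf u_p,\mathcal D)\le2\|\bar{\mathbf u}_p\|_2<\rho$. This shows that $\mathbf u_p\in U$. The statement on pseudo-labels follows from point 1 of Proposition 4.

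Finally, none of these iterates has a zero entry. Near them, the minimiser of the strongly convex functional $F_k$ depends continuously on $\mathbf u_k$, the weights and $\delta t$. Since $\overline U$ is compact and $U$ is open, the conclusions persist under small perturbations. ∎

### 5.4 Discussion

**How Irregular Can Pseudo-Labels Be?** Take $m=1$, $g(y)=0.9\sin(2\pi y)$ and $\varepsilon'=0.1$. Consider a path in $U$ along which the read-out crosses $[1/4,3/4]$ or $[-3/4,-1/4]$. Along its image under $T^p$, the read-out crosses both intervals.

Taking nested subpaths of $\mathcal D$ shows that *every* sequence in $\{1,2\}^{\mathbb N}$ occurs as the pseudo-labels of one node at times $0,p,2p,\dots$. This remains true after a small perturbation of the weights.

**Are Three Classes Necessary?** For $L=2$ without priors, we have $u^2=-u^1$ and the two quotients coincide. Then (2) gives $\sum_k\|\mathbf u_{k+1}-\mathbf u_k\|_2^2<\infty$, which excludes the behaviour just described. For the zero-sum coupling and the mean-zero initial points of [1], three is therefore the exact threshold.

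**Overall Remarks.** Our results are worst-case statements. The graphs are very large, the initial points are chosen, and the complicated behaviour takes place on a small fraction of ambiguous nodes. They do not contradict the experiments of [1]. They concern the scheme (1) with $H=\|\cdot\|_1$, and we make no claim for other denominators or for the median shift of [2], [3].

## 6 Conclusion

We asked which dynamics the multi-class 1-Laplacian flow can produce. From three classes on, the zero-sum coupling provides addition and the class quotients provide feedback. Together they allow the scheme to approximate arbitrary continuous dynamics robustly, and to run a universal computation on one graph for every non-summable sequence of time steps. Consequently, no computable criterion characterises the initial points from which the scheme converges, even on a fixed, well-clustered nearest-neighbour graph.

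## References

[1] A. I. Aviles-Rivero, N. Papadakis, R. Li, P. Sellars, S. M. Alsaleh, R. T. Tan and C.-B. Schönlieb, "Energy models for better pseudo-labels: Improving semi-supervised classification with the 1-Laplacian graph energy," arXiv:1906.08635.

[2] A. I. Aviles-Rivero, N. Papadakis, R. Li, P. Sellars, Q. Fan, R. T. Tan and C.-B. Schönlieb, "GraphX-NET: Chest X-ray classification under extreme minimal supervision," *MICCAI*, 2019.

[3] A. I. Aviles-Rivero, P. Sellars, C.-B. Schönlieb and N. Papadakis, "GraphXCOVID: Explainable deep graph diffusion pseudo-labelling for identifying COVID-19 on chest X-rays," arXiv:2010.00378.

[4] M. Hein and T. Bühler, "An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA," *NIPS*, 2010.

[5] X. Bresson, T. Laurent, D. Uminsky and J. H. von Brecht, "Convergence of a steepest descent algorithm for ratio cut clustering," arXiv:1204.6545.

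[6] T. Feld, J.-F. Aujol, G. Gilboa and N. Papadakis, "Rayleigh quotient minimization for absolutely one-homogeneous functionals," *Inverse Problems*, vol. 35, 2019.

[7] X. Bresson, T. Laurent, D. Uminsky and J. H. von Brecht, "Multiclass total variation clustering," *NIPS*, 2013.

[8] S. S. Rangapuram, P. K. Mudrakarta and M. Hein, "Tight continuous relaxation of the balanced $k$-cut problem," *NIPS*, 2014.

[9] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[10] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[11] T. Tao, "On the universality of potential well dynamics," arXiv:1707.02389.

[12] G. P. Andrade, R. Frongillo and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871.

[13] D. Průša and T. Werner, "Universality of the local marginal polytope," *CVPR*, 2013.

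[14] D. Průša and T. Werner, "LP relaxation of the Potts labeling problem is as hard as any linear program," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, 2017.

[15] C. Schilling and M. Zimmermann, "The reachability problem for neural-network control systems," arXiv:2407.04988.

[16] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *J. Differential Equations*, vol. 26, 1977.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[18] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[19] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[20] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.
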